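\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{OldTheorem}{Theorem}
\renewcommand{\theOldTheorem}{\Alph{OldTheorem}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\V}{\mathcal{V}}

\title[Optimal growth of sub-Gaussian subsequences]{Optimal growth of sub-Gaussian subsequences in bounded orthogonal systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{42C05, 42C10, 42A55, 60E15}
\keywords{orthogonal system, lacunary subsystem, sub-Gaussian sequence, Azuma--Hoeffding inequality, quasi-multiplicative system, Riesz product}

\begin{document}

\begin{abstract}
We find, up to a power of $k$, the smallest bound on the indices $n_k$ of a sub-Gaussian subsequence that can be guaranteed in every real orthogonal system bounded by $1$. For a variance parameter $\sigma^2\ge1$ it is $\exp\big((k+\sqrt{2k})/(2\sigma^2)\big)$. In particular, the Azuma--Hoeffding inequality, up to a constant factor, can always be achieved with $n_k\le\lambda^k$ for large $k$ if and only if $\lambda>\sqrt e$. The lower bound comes from an explicit complete orthonormal system with values $\pm1$. The term $\sqrt{2k}$ is absent from the same problem for finite systems. For quasi-multiplicative subsequences the optimal bound is $4^k$, again up to a power of $k$.
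\end{abstract}

\maketitle

\section{Introduction}

We call a finite or infinite sequence of random variables $f_k$ \emph{$\sigma$-sub-Gaussian} if there is a constant $C$ such that
\begin{equation}\label{tail}
\left|\left\{\sum_k a_kf_k\ge y\right\}\right|\le C\exp\left(-\frac{y^2}{2\sigma^2\sum_k a_k^2}\right),\qquad y>0,
\end{equation}
for every finitely supported nonzero sequence $(a_k)$. All random variables and coefficients in this paper are real, and $|\{\cdot\}|$ denotes probability. By Markov's inequality, \eqref{tail} follows from
\begin{equation}\label{mgf}
\E\left[\exp\left(\sum_k a_kf_k\right)\right]\le C\exp\left(\frac{\sigma^2}{2}\sum_k a_k^2\right).
\end{equation}
For martingale differences bounded by $1$, both inequalities hold with $\sigma=C=1$. This is the Azuma--Hoeffding inequality \cite{Azu,Hoe}.

Karagulyan \cite{Kar1} (see also \cite{Kar2}) extended it to \emph{quasi-multiplicative} sequences. These are the sequences with $\|f_k\|_\infty\le1$ for which
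\begin{equation}\label{mu}
\mu=\sum_{T}\left|\E\left[\prod_{k\in T}f_k\right]\right|<\infty,
\end{equation}
where $T$ runs over the finite nonempty sets of indices. They satisfy \eqref{mgf} with $\sigma=1$ and $C=1+\mu$. From this he derived a selection theorem.

\begin{OldTheorem}[Karagulyan \cite{Kar1}]\label{TA}
Let $\lambda>1$. Every uniformly bounded orthogonal system $\{\phi_n\}$ has a subsequence $\{\phi_{n_k}\}$ that is $\sigma$-sub-Gaussian for some $\sigma$ and satisfies $n_k\le\lambda^k$ for all large $k$.
\end{OldTheorem}

For systems bounded by $1$, the proof in \cite{Kar1} gives $\sigma=1$ at $\lambda=8$. Smaller values of $\lambda$ are reached by merging subsequences, which increases $\sigma$. Earlier selection theorems for lacunary subsystems can be found in \cite{Gap,KaSa,Ast}. They include the selection, from $N$ uniformly bounded orthonormal functions, of a subsystem of size $c\log N$ that is equivalent in distribution to the Rademacher system.

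In the opposite direction there is a classical counting argument from the theory of Sidon sets (see \cite{Rud,Pis}). The first $N$ Walsh functions equal $1$ on a set of measure at least $1/(2N)$. If $k$ of them satisfy \eqref{tail}, then the choice $a_1=\dots=a_k=1$, $y=k$ gives
\begin{equation}\label{walsh}
N\ge\frac1{2C}\exp\left(\frac{k}{2\sigma^2}\right).
\end{equation}

We determine how far Theorem \ref{TA} can be improved. The base in \eqref{walsh} turns out to be the right one, but there is a second obstruction, and the critical growth is
\[
R_\sigma(k)=\exp\left(\frac{k+\sqrt{2k}}{2\sigma^2}\right).
\]

\begin{theorem}\label{T1}
There is a complete orthonormal system $\{\psi_n\}$ of $\{-1,1\}$-valued step functions on $[0,1)$ with the following property. If $\sigma>0$ and an infinite subsequence $\{\psi_{n_k}\}$ is $\sigma$-sub-Gaussian, then
\[
n_k>k^{-4}R_\sigma(k)\quad\text{for infinitely many }k.
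\]
\end{theorem}

\begin{theorem}\label{T2}
For every $\sigma\ge1$ there is a constant $A=A(\sigma)$ with the following property. If $\{\phi_n\}$ is an infinite orthogonal system with $\|\phi_n\|_\infty\le1$ and $\varepsilon>0$, then some subsequence $\{\phi_{n_k}\}$ satisfies \eqref{mgf} with $C=1+\varepsilon$, and
\[
n_k\le k^{A}R_\sigma(k)\quad\text{for all }k\ge k(\sigma,\varepsilon).
\]
\end{theorem}

We do not determine the exact power of $k$. The restriction $\sigma\ge1$ is necessary: by the central limit theorem, no infinite subsequence of the Rademacher system satisfies \eqref{tail} with $\sigma<1$. So the two theorems give the complete range of parameters in Theorem \ref{TA}, including the endpoint.

\begin{corollary}\label{C1}
Let $\lambda>1$ and $\sigma>0$. Every infinite orthogonal system with $\|\phi_n\|_\infty\le1$ has a $\sigma$-sub-Gaussian subsequence with $n_k\le\lambda^k$ for all large $k$ if and only if
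\[
\sigma\ge1\quad\text{and}\quad 2\sigma^2\ln\lambda>1.
\]
For the Azuma--Hoeffding value $\sigma=1$ the condition is $\lambda>\sqrt e$.
\end{corollary}

The term $\sqrt{2k}$ arises because one sequence has to serve all values of $k$ at once. For a single $k$, the bound \eqref{walsh} is sharp up to a constant factor.

\begin{theorem}\label{T3}
For every $\sigma\ge1$ there is a constant $B=B(\sigma)$ with the following property. Let $\varepsilon>0$, $k\ge k(\sigma,\varepsilon)$ and $N\ge B\exp(k/(2\sigma^2))$. Then every orthogonal system $\phi_1,\dots,\phi_N$ with $\|\phi_n\|_\infty\le1$ has $k$ members with distinct indices that satisfy \eqref{mgf} with $C=1+\varepsilon$.
\end{theorem}

The system of Theorem \ref{T1} is obtained by iterating a twisted tensor product of Hadamard matrices, a construction often associated with Di\c{t}\u{a} \cite{Dit}. The twists are chosen according to the following count. Put $\beta=e^{1/(2\sigma^2)}$, cut the integers into blocks of length $Q\approx\beta^k$, and suppose that $n_j\approx\beta^{j+D}$. Only the last $D$ of the indices $n_1,\dots,n_k$ lie outside the first block, and their blocks can be chosen in about $\beta^{D^2/2}$ ways. If $D<\sqrt{2k}$, this is less than $Q$. We can then reserve an interval of length $1/Q$ for each possibility, and make all the functions concerned constant on a sizeable part of it.

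In Theorems \ref{T2} and \ref{T3} the indices are random, as is usual in such problems (see \cite{Bou}). They are exposed one at a time, much as in the analysis of linear hashing in \cite{JKZ}. The proof of Theorem \ref{T2} has four steps:
1) the exponential in \eqref{mgf} is majorized by Riesz products with ``mild'' and ``steep'' factors (Lemma \ref{L1});
2) products with few steep factors are controlled by a weighted form of \eqref{mu} (Lemma \ref{L3});
3) among the products of $k$ mostly steep factors, only about $\beta^k$ can have an appreciable integral (Lemmas \ref{L4} and \ref{L5});
4) for one of these the integral can exceed $1$ only after about $\sqrt{2k}$ unlikely choices of indices (Lemma \ref{L6}).

Section \ref{S2} contains the lemmas, and the three theorems are proved in Section \ref{S3}. In Section \ref{S4} we show that the term $\sqrt{2k}$ is not needed for the Walsh and cosine systems. We also show there that quasi-multiplicative subsequences, on which the proof of Theorem \ref{TA} rests, have the critical base $4$.

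\section{Preliminary lemmas}\label{S2}

In this section $\sigma\ge1$, and $\{\phi_n\}$ is an orthogonal system with $\|\phi_n\|_\infty\le1$. The positive constants $c,C,C_0,C_1$ depend only on $\sigma$, and $c,C$ may change from line to line. ``Large $k$'' means that $k$ exceeds a bound depending only on $\sigma$. We put
\[
\beta=e^{1/(2\sigma^2)}\in(1,\sqrt e\,],\qquad t=\beta^{1/4}-1,\qquad \gamma=\frac{1+t}{\beta}<1,
\]
and define $\eta\in(0,1)$ by $t^{-\eta}=\beta^{1/8}$.

\begin{lemma}\label{L1}
There is a number $b\in(0,2-\beta)$ such that the four functions
\[
v_\pm(x)=1\pm tx,\qquad w_\pm(x)=\frac{\beta+b}{2}\pm\frac{\beta-b}{2}\,x
\]
have the following property. For every real $a$, some convex combination $u$ of them satisfies $\exp(ax-\sigma^2a^2/2)\le u(x)$ for $|x|\le1$.
\end{lemma}

\begin{proof}
The function $2e^{-a^2/2}\cosh a$ equals $2$ at $a=0$ and is strictly decreasing on $[0,\infty)$. Choose $d\in(0,2-\beta)$ so that it is at most $2-d$ for $a\ge\ln(1+t)$, and put $b=2-\beta-d$.

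By symmetry we may take $a\ge0$, and by convexity it is enough to consider $x=\pm1$. Let $p$ and $q$ be the values of $\exp(ax-\sigma^2a^2/2)$ at $x=1$ and $x=-1$. Then $p\le\beta$, $q\le1$ and $p+q\le2e^{-a^2/2}\cosh a\le 2$.

If $p\le1+t$, take $u(x)=1+x\max\{p-1,0\}$. If $p>1+t$, then $a\ge\ln(1+t)$, so $p+q\le2-d$. In this case take the convex combination $u$ of $v_+$ and $w_+$ with $u(1)=p$. Since $u(1)+u(-1)\ge\beta+b=2-d$, we have $u(-1)\ge q$.
\end{proof}

We call $v_\pm$ the \emph{mild letters} and $w_\pm$ the \emph{steep letters}, and we write $\kappa=w_\pm(0)<1$. A \emph{word} is a finite sequence $W=(u_1,\dots,u_k)$ of these four letters. An \emph{extended word} may also contain the letters
\[
w'_\pm(x)=1\pm(\beta-1)x,
\]
which count as neither mild nor steep. We denote by $W_j$ the initial segment of $W$ of length $j$, and by $M(W)$ the number of mild letters in $W$.

Let $n_1,n_2,\dots$ be independent random indices, with $n_j$ uniformly distributed on a set $I_j$ of cardinality $N_j$. From now on, ``probability'' and the symbol $\mathbb E$ refer to these indices, while $\E$ is the expectation on the space where the $\phi_n$ are defined. For any sequence $W=(u_1,\dots,u_k)$ of affine functions put
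\[
h_W=\prod_{j=1}^k u_j(\phi_{n_j}),\qquad Z(W)=\E[h_W],\qquad \Delta_j(W)=\E[h_{W_{j-1}}\phi_{n_j}].
\]
In particular, $Z(W_0)=1$.

Each of the six letters has the form $u(x)=u(0)(1+\theta x)$ with $u(0)\le1$ and $|\theta|\le1$, and it satisfies $0<u\le\beta$ on $[-1,1]$. Hence for every extended word $|\Delta_j(W)|\le Z(W_{j-1})$, and
\begin{equation}\label{step}
Z(W_j)\le u_j(0)\big(Z(W_{j-1})+|\Delta_j(W)|\big),\qquad Z(W_j)\le\beta Z(W_{j-1}).
\end{equation}
Given $\delta>0$, we call $j$ a \emph{jump} of $W$ if $|\Delta_j(W)|>\delta Z(W_{j-1})$. If the positions $i+1,\dots,k$ contain $r$ jumps and $s$ steep letters, then \eqref{step} gives
\begin{align}
Z(W)&\le(1+\delta)^k\beta^rZ(W_i),\label{ga}\\
Z(W)&\le(1+\delta)^k2^r\kappa^sZ(W_i).\label{gb}
\end{align}

\begin{lemma}\label{L2}
Fix an extended word $W$ of length $k$, an integer $0\le i<k$, a set $J\subset\{i+1,\dots,k\}$ and numbers $y_j>0$, $j\in J$. Conditionally on $n_1,\dots,n_i$, the probability that every $j\in J$ is a jump with $Z(W_{j-1})\ge y_j$ is at most
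\[
\prod_{j\in J}\frac{\beta^j\gamma^{M(W_j)}}{\delta^2N_jy_j}.
\]
\end{lemma}

\begin{proof}
Fix $n_1,\dots,n_{j-1}$ and put $h=h_{W_{j-1}}$. The maximum of a mild letter on $[-1,1]$ is $\beta\gamma>1$, and that of any other letter is $\beta$. So $0<h\le\beta^j\gamma^{M(W_j)}$. Since $\|\phi_n\|_2\le1$, Bessel's inequality yields
\[
\sum_{n\in I_j}|\E[h\phi_n]|^2\le\E[h^2]\le\beta^j\gamma^{M(W_j)}\E[h].
\]
If $\E[h]\ge y_j$, it follows that at most $\beta^j\gamma^{M(W_j)}/(\delta^2y_j)$ values of $n_j$ make $j$ a jump. Successive conditioning completes the proof.
\end{proof}

The next lemma is a weighted variant of the selection argument of \cite{Kar1}.

\begin{lemma}\label{L3}
The random variable
\[
X_j=\sum_{T\subset\{1,\dots,j-1\}}t^{\#T}\left|\E\left[\phi_{n_j}\prod_{i\in T}\phi_{n_i}\right]\right|
\]
satisfies $\mathbb EX_j\le\beta^{j/4}N_j^{-1/2}$. If $W$ is a word and $W_j$ has at most $s$ steep letters, then $Z(W_j)\le Z(W_{j-1})+t^{-s}X_j$.
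\end{lemma}

\begin{proof}
The Bessel and Cauchy--Schwarz inequalities give
\begin{equation}\label{bessel}
\mathbb E\left|\E\left[\phi_{n_j}\prod_{i\in T}\phi_{n_i}\right]\right|\le N_j^{-1/2},\qquad T\subset\{1,\dots,j-1\}.
\end{equation}
As $\sum_Tt^{\#T}\le(1+t)^j=\beta^{j/4}$, the first claim follows. In the expansion of $h_{W_{j-1}}$, the coefficient of $\prod_{i\in T}\phi_{n_i}$ has modulus at most $t^{\#T-s}$. Thus $|\Delta_j(W)|\le t^{-s}X_j$, and \eqref{step} gives the second claim.
\end{proof}

\begin{lemma}\label{L4}
There is a constant $C_0\ge2$ with the following property. If $N_j\ge\beta^j$ for all $j$ and $k$ is large, then with probability at least $1-e^{-k}$ all extended words of length at most $k$ satisfy $Z(W)\le\exp(C_0\sqrt k)$.
\end{lemma}

\begin{proof}
Take $\delta=1/k$ and $m=\lceil2\sqrt{k/\ln\beta}\,\rceil$. Suppose that $Z(W)>e\beta^{2m}$. By \eqref{ga}, $W$ has more than $m$ jumps, and each of its last $m$ jumps $j$ satisfies $Z(W_{j-1})\ge\beta^m$. There are at most $7^k$ extended words to consider, and at most $k^m$ choices for the positions of these jumps. By Lemma \ref{L2}, the probability that such a $W$ exists is at most
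\[
7^kk^m(k^2\beta^{-m})^m\le7^kk^{3m}e^{-4k}\le e^{-k}.
\]
Finally, $e\beta^{2m}\le\exp(C_0\sqrt k)$ for a suitable $C_0$.
\end{proof}

For a word $V$, let $V'$ be the extended word obtained by replacing each $w_\pm$ with $w'_\pm$. Given $k$ and $i\le k$, let $\V_i$ be the set of words $V$ of length $i$ such that
\[
Z(V)\ge\exp(-C_0\sqrt k)\quad\text{and}\quad Z(V')\le\exp(C_0\sqrt k).
\]
This set is determined by $n_1,\dots,n_i$.

\begin{lemma}\label{L5}
For large $k$, all $i\le k$ and all values of $n_1,\dots,n_i$,
\[
\sum_{V\in\V_i}k^{-M(V)}\le\beta^i\exp(C\sqrt k\ln k).
\]
\end{lemma}

\begin{proof}
Let $w''_\pm$ be the affine function equal to $\beta$ at $\pm1$ and to $1/k$ at $\mp1$. Let $V''$ be obtained from $V$ by replacing each $w_\pm$ with $w''_\pm$. For large $k$ we have $1/k<b<2-\beta$, so there is $\tau\in(0,1)$ with
\[
b=(2-\beta)^{1-\tau}k^{-\tau},\qquad 1/\tau\le C\ln k.
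\]
The function $(w'_\pm)^{1-\tau}(w''_\pm)^\tau$ is concave on $[-1,1]$ and agrees with $w_\pm$ at both endpoints. Hence it majorizes $w_\pm$, and H\"older's inequality gives $Z(V)\le Z(V')^{1-\tau}Z(V'')^\tau$. Therefore
\[
Z(V'')\ge\exp(-2C_0\sqrt k/\tau),\qquad V\in\V_i.
\]
On the other hand, $w''_++w''_-+k^{-1}(v_++v_-)$ is the constant $\beta+3/k$. Summing over all words of length $i$, we get
\[
\sum_Vk^{-M(V)}Z(V'')=(\beta+3/k)^i\le e^3\beta^i.
\]
The lemma follows from the last two relations.
\end{proof}

\begin{lemma}\label{L6}
There is a constant $A=A(\sigma)>0$ with the following property. If $N_j\ge j^A\beta^{j+\sqrt{2j}}$ for all $j$ and $k$ is large, then with probability at least $1-k^{-2}$ every word $W$ of length $k$ with at least $\eta k$ steep letters satisfies $Z(W)\le1$.
\end{lemma}

\begin{proof}
Take $\delta=1/k$, and fix an integer $L=L(\sigma)$ with
\begin{equation}\label{Ldef}
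\gamma^{L/2}\le(4\beta^4)^{-1}.
\end{equation}
The constants below do not depend on $A$. Suppose that the conclusion of Lemma \ref{L4} holds, and that a word $W$ of length $k$ has at least $\eta k$ steep letters and $Z(W)>1$. Write $M_j=M(W_j)$. We first extract a configuration of jumps from $W$, and then show that all such configurations together are unlikely.

By \eqref{gb} with $i=0$, the word $W$ has at least $ck$ jumps. Number them from the right: $j_1>j_2>\cdots$. By \eqref{ga},
\begin{equation}\label{level}
Z(W_{j_r-1})\ge e^{-1}\beta^{-r}.
\end{equation}
Let $r\le2\sqrt k$. The number $s$ of steep letters in the positions $j_r,j_r+1,\dots,k$ satisfies $1<e2^r\kappa^s\exp(C_0\sqrt k)$, by \eqref{gb} and Lemma \ref{L4}. Hence
\begin{equation}\label{few}
s\le C_1\sqrt k,\qquad j_r-1\ge\eta k-s\ge\eta k/2.
\end{equation}

The numbers $1+M_{j_1},\ 1+M_{j_{1+L}},\ 1+M_{j_{1+2L}},\dots$ lie between $1$ and $k+1$. They cannot drop by a factor of more than $2$ more than $\log_2(k+1)$ times in a row. So there is a $q$ with
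\begin{equation}\label{pigeon}
q\le2L\ln k,\qquad 1+M_{j_{q+L}}\ge\tfrac12(1+M_{j_q}).
\end{equation}
Put
\[
l=j_q,\qquad m=\lceil\sqrt{2l}\,\rceil,\qquad J=\{j_q,\dots,j_{q+m-1}\},\qquad i=\min J-1.
\]
For large $k$ we have $q+m\le2\sqrt k$. Thus \eqref{few} shows that
\begin{equation}\label{shape}
\eta k/2\le i=\min J-1,\qquad l=\max J\le k,\qquad \#J=m=\lceil\sqrt{2l}\,\rceil.
\end{equation}
In particular $\sqrt{\eta k}\le m\le2\sqrt k$, and so $m\ge2L$.

By \eqref{pigeon}, the $L$ largest elements $j$ of $J$ have $M_j\ge(M_l-1)/2$. The remaining ones have $M_j\ge M_i$. Also, $l-i\le M_l+C_1\sqrt k$ by \eqref{few}. Consequently
\begin{equation}\label{mild}
\sum_{j\in J}M_j\ge\frac m2M_i+\frac L2\big(l-i-1-C_1\sqrt k\big).
\end{equation}
Recall that $\beta\le\sqrt e$, so that $\beta^q\le k^L$. From \eqref{level} and Lemma \ref{L4} we obtain:
\begin{itemize}
\item[(a)] $W_i\in\V_i$;
\item[(b)] for $r=0,\dots,m-1$, the $(r+1)$-th largest element $j$ of $J$ is a jump, and $Z(W_{j-1})\ge k^{-L-1}\beta^{-r}$.
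\end{itemize}

Conditions \eqref{shape} and \eqref{mild} involve only the set $J$ and the word $W_l$, and not the random indices. Fix any pair $(J,W_l)$ that satisfies them. For $j\in J$ we have $j\ge\sqrt k$ and $\sqrt{2l}-\sqrt{2j}\le2(l-i)/\sqrt{2l}$. Since $m\le2\sqrt{2l}$, it follows that
\[
\sum_{j\in J}\sqrt{2j}\ge m\sqrt{2l}-4(l-i).
\]
By Lemma \ref{L2}, the conditional probability of (b), given $n_1,\dots,n_i$, is at most
\begin{equation}\label{prob}
k^{(L+3-A/2)m}\,\beta^{m^2/2-m\sqrt{2l}}\,\beta^{4(l-i)}\,\gamma^{\sum_{j\in J}M_j}.
\end{equation}
The choice of $m$ gives
\[
\frac{m^2}2-m\sqrt{2l}=\frac{(m-\sqrt{2l})^2}{2}-l\le-i.
\]
Moreover, $\gamma^{m/2}\le1/k$ for large $k$. Using \eqref{Ldef} and \eqref{mild}, we find that \eqref{prob} does not exceed
\[
k^{-Am/2}\exp(C\sqrt k\ln k)\cdot\beta^{-i}k^{-M_i}\cdot4^{-(l-i)}.
\]

Keep $J$ and $n_1,\dots,n_i$ fixed. Sum this bound over the at most $4^{l-i}$ continuations of $W_i$ to $W_l$, and then over $W_i\in\V_i$ by means of Lemma \ref{L5}. Then average over $n_1,\dots,n_i$, and sum over the at most $(k+1)^{2\sqrt k}$ sets $J$. The probability that some pair $(J,W_l)$ satisfies \eqref{shape}, \eqref{mild}, (a) and (b) is therefore at most
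\[
\exp\big((C-A\sqrt\eta/2)\sqrt k\ln k\big).
\]
For a suitable $A$ this is less than $e^{-\sqrt k}$. Adding the exceptional probability $e^{-k}$ from Lemma \ref{L4}, we get at most $k^{-2}$ for large $k$.
\end{proof}

\section{Proof of Theorems}\label{S3}

We denote the Walsh--Paley functions on $[0,1)$ by $\chi_0=1,\chi_1,\chi_2,\dots$. The first $2^r$ of them are constant on the dyadic intervals of length $2^{-r}$, and equal $1$ on $[0,2^{-r})$. Our examples are also numbered from $0$. Numbering them from $1$ would only increase the indices $n_k$.

\begin{proof}[Proof of Theorem \ref{T1}]
Let $Q_0=16$ and $Q_{s+1}=Q_s^2$. We define $\{-1,1\}$-valued functions $\psi_n$ so that, for each $Q=Q_s$, the functions $\psi_0,\dots,\psi_{Q-1}$ are orthonormal and constant on the intervals
\[
D_\omega=\left[\frac\omega Q,\frac{\omega+1}Q\right),\qquad\omega=0,\dots,Q-1.
\]
They then span all functions that are constant on these intervals, so the system will be complete.

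Start with $\psi_n=\chi_n$ for $n<16$, and suppose that the first $Q=Q_s$ functions have been defined. Put $\Lambda=1+\ln Q$, and let $\mathcal G$ be the family of sets $G\subset\{1,\dots,Q-1\}$, the empty set included, such that
\begin{equation}\label{G}
\prod_{g\in G}(\Lambda g)\le Q/e.
\end{equation}
Since $\Lambda\ge e$, each $G\in\mathcal G$ has at most $\ln Q$ elements. Furthermore,
\[
\#\mathcal G\le\frac Qe\sum_{G\in\mathcal G}\prod_{g\in G}\frac1{\Lambda g}\le\frac Qe\prod_{g=1}^{Q-1}\left(1+\frac1{\Lambda g}\right)\le Q.
\]
So we can list all members of $\mathcal G$ as $G_0,\dots,G_{Q-1}$, with repetitions if necessary. For each $\omega$ choose a permutation $\pi_\omega$ of $\{0,\dots,Q-1\}$ that fixes $0$ and maps $G_\omega$ onto $\{1,\dots,\#G_\omega\}$. Define
\[
\psi_{gQ+i}(x)=\psi_i(x)\,\chi_{\pi_\omega(g)}(Qx-\omega),\qquad x\in D_\omega,\quad0\le g,i<Q.
\]
For $g=0$ this agrees with the previous definition. If $g\ne g'$, then $\psi_{gQ+i}\psi_{g'Q+i'}$ has integral zero over each $D_\omega$. If $g=g'$, this product equals $\psi_i\psi_{i'}$. Hence the first $Q^2$ functions are orthonormal. They are constant on the dyadic intervals of length $Q^{-2}$, and the induction is complete.

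The functions $\chi_n$ with $n\le\ln Q$ all equal $1$ on $[0,1/(2\ln Q))$. Thus, for every $Q=Q_s$, the system has the following property.
\begin{itemize}
\item[$(*)$] If $n_1,\dots,n_k<Q^2$ and the set $G=\{\lfloor n_j/Q\rfloor:\ j\le k,\ n_j\ge Q\}$ satisfies \eqref{G}, then $\psi_{n_1},\dots,\psi_{n_k}$ are constant on a common interval of length $1/(2Q\ln Q)$.
\end{itemize}

Now let $\sigma>0$ and $\beta=e^{1/(2\sigma^2)}$. Suppose that an increasing sequence satisfies $n_j\le j^{-4}\beta^{j+\sqrt{2j}}$ for all sufficiently large $j$. We show that $\{\psi_{n_j}\}$ is not $\sigma$-sub-Gaussian. Take $Q=Q_s$ with $s$ sufficiently large, and put
\[
z=\log_\beta Q,\qquad k=\lfloor z+2\log_\beta z\rfloor.
\]
Then $n_k<Q^2$ and $\sqrt{2k}\le\sqrt{2z}+1$. If $j\le k$ and $n_j\ge Q$, then $j\ge z/2$. Since $\beta^k\le Qz^2$ and $\Lambda=1+z\ln\beta$, for such $j$ we have
\[
1\le\frac{\Lambda n_j}{Q}\le\frac{16\Lambda}{z^2}\,\beta^{\sqrt{2z}+1-(k-j)}\le\beta^{\sqrt{2z}-2-(k-j)}.
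\]
For the set $G$ in $(*)$ it follows that
\[
\log_\beta\prod_{g\in G}(\Lambda g)\le\sum_{r\ge0}\max\{\sqrt{2z}-2-r,0\}\le\frac{(\sqrt{2z}-1)^2}{2}=z-\sqrt{2z}+\frac12.
\]
So \eqref{G} holds when $s$ is large.

Let $a_j=\pm1$ be the value of $\psi_{n_j}$ on the interval given by $(*)$. Since $\beta^k\ge Qz^2/\beta$, we obtain
\[
\left|\left\{\sum_{j=1}^ka_j\psi_{n_j}\ge k\right\}\right|\ge\frac1{2Q\ln Q}\ge\frac{z}{2\beta\ln\beta}\,\beta^{-k}.
\]
Inequality \eqref{tail} would bound the left-hand side by $C\beta^{-k}$. This is impossible, because $z\to\infty$ as $s\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Take $A$ from Lemma \ref{L6}. Divide the positive integers into consecutive blocks $I_1,I_2,\dots$ of lengths $N_j=\lceil j^AR_\sigma(j)\rceil$, and choose $n_j\in I_j$ at random as in Section \ref{S2}. By Lemma \ref{L3}, $\mathbb E[\beta^{j/8}X_j]\le\beta^{-j/8}$. Hence there is $k_0=k_0(\sigma,\varepsilon)$ such that, with positive probability, the conclusion of Lemma \ref{L6} holds for all $k>k_0$ and
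\[
\sum_{j>k_0}\beta^{j/8}X_j\le\varepsilon.
\]
Fix indices with these two properties.

Consider $W=(1,\dots,1,u_{k_0+1},\dots,u_k)$, where the first $k_0$ entries are the constant function $1$ and the others are mild or steep letters. Since $1=(v_++v_-)/2$, the product $h_W$ is an average of products given by words with the same steep letters. So the estimates of Lemmas \ref{L3} and \ref{L6} apply to $W$ and to its initial segments of length greater than $k_0$.

Let $i$ be the largest integer in $(k_0,k]$ for which $W_i$ has at least $\eta i$ steep letters, and let $i=k_0$ if there is none. In both cases $Z(W_i)\le1$. For $j>i$ the segment $W_j$ has fewer than $\eta j$ steep letters, and $t^{-\eta j}=\beta^{j/8}$. Therefore
\[
Z(W)\le Z(W_i)+\sum_{j=i+1}^k\beta^{j/8}X_j\le1+\varepsilon.
\]
By Lemma \ref{L1}, for any real $a_j$ the function
\[
\prod_{j=k_0+1}^k\exp\big(a_j\phi_{n_j}-\sigma^2a_j^2/2\big)
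\]
is majorized by a convex combination of such products $h_W$. Thus the subsequence with indices $n_{k_0+1},n_{k_0+2},\dots$ satisfies \eqref{mgf} with $C=1+\varepsilon$. Finally,
\[
n_{k_0+k}\le(k_0+k)N_{k_0+k}\le k^{A+2}R_\sigma(k),\qquad k\ge k(\sigma,\varepsilon),
\]
which proves the theorem with the exponent $A+2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $N\ge B\beta^k$, where $B\ge1$ will be chosen below. Choose $n_1,\dots,n_k$ independently and uniformly from $\{1,\dots,N\}$. The probability that two of them coincide is at most $k^2\beta^{-k}$.

By Lemma \ref{L3}, every word of length $k$ with fewer than $\eta k$ steep letters satisfies
\[
Z(W)\le1+\beta^{k/8}\sum_{j=1}^kX_j.
\]
The last term has mean at most $k\beta^{-k/8}$. So it exceeds $\varepsilon$ with probability at most $k\beta^{-k/8}/\varepsilon$.

For the remaining words define $\delta$ by $1+\delta=\kappa^{-\eta/2}$. If $W$ has at least $\eta k$ steep letters and $Z(W)>1$, then by \eqref{gb} it has at least $ck$ jumps, where $c=\frac\eta2\log_2(1/\kappa)$. By \eqref{step}, $Z(W_{j-1})\ge\beta^{j-1-k}$ for every $j$. Apply Lemma \ref{L2} with $y_j=\beta^{j-1-k}$, and sum over the words and the sets of jumps. If $B=B(\sigma)$ is large enough, the probability that such a word exists is at most
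\[
4^k2^k\left(\frac{\beta}{\delta^2B}\right)^{ck}\le2^{-k}.
\]

For $k\ge k(\sigma,\varepsilon)$ the three exceptional probabilities add up to less than $1$. So there are distinct indices for which $Z(W)\le1+\varepsilon$ for all words of length $k$, and Lemma \ref{L1} gives \eqref{mgf}.
\end{proof}

\section{Special systems and subsystems}\label{S4}

The Walsh system and the system $\{\cos2\pi nx\}$ satisfy
\begin{equation}\label{pos}
\E[\phi_{m_1}\cdots\phi_{m_\nu}]\ge0\quad\text{whenever }m_1<\dots<m_\nu.
\end{equation}
No system with this property can replace the example of Theorem \ref{T1}.

\begin{proposition}\label{P1}
If the system in Theorem \ref{T2} also satisfies \eqref{pos}, then the bound on the indices can be improved to
\[
n_k\le\exp\left(\frac{k}{2\sigma^2}+A(\sigma)\ln^2k\right),\qquad k\ge k(\sigma,\varepsilon).
\]
\end{proposition}

\begin{proof}
It suffices to obtain the conclusion of Lemma \ref{L6} for disjoint blocks $I_j$ with $N_j\ge\beta^j\exp(A\ln^2j)$. The proof of Theorem \ref{T2} then applies with these block lengths. By \eqref{pos}, replacing all letters $v_-,w_-$ with $v_+,w_+$ does not decrease $Z(W)$. So we need only consider words in the letters $v_+,w_+$.

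Take $\delta=1/k$, and let such a word $W$ of length $k$ have at least $\eta k$ steep letters and $Z(W)>1$. As in Lemma \ref{L6}, it has at least $ck$ jumps $j_1>j_2>\cdots$, and \eqref{level} holds. This time put $L=\lceil2\ln k/\ln(1/\gamma)\rceil$, so that $\gamma^{L/2}\le1/k$. Choose $q$ as in \eqref{pigeon}, and set $l=j_q$ and $J=\{j_q,\dots,j_{q+L-1}\}$. For large $k$, every $j\in J$ is a jump with
\[
j\ge ck/2,\qquad M(W_j)\ge\frac{M(W_l)-1}2,\qquad Z(W_{j-1})\ge\exp(-C\ln^2k).
\]
By Lemma \ref{L2}, for fixed $J$ and $W_l$ this has probability at most
\[
k^{-M(W_l)}\exp\big((C-A/2)L\ln^2k\big).
\]
The sum of $k^{-M(W_l)}$ over the words of length $l$ in $v_+,w_+$ is $(1+1/k)^l\le e$, and there are at most $k^L$ sets $J$. For a suitable $A$ the total probability is less than $k^{-2}$.
\end{proof}

We turn to quasi-multiplicative subsequences. The first part of the next theorem is the argument of \cite{Kar1} with shorter blocks. The second part shows that no base below $4$ is possible for such subsequences, so that the base $\sqrt e$ in Corollary \ref{C1} cannot be reached by extracting one.

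\begin{theorem}\label{T4}
Every infinite orthogonal system with $\|\phi_n\|_\infty\le1$ has a quasi-multiplicative subsequence with $n_k\le2k^34^k$ for all $k$. On the other hand, there is a complete orthonormal system of $\{-1,1\}$-valued functions on $[0,1)$ in which every infinite quasi-multiplicative subsequence satisfies
\[
\liminf_{k\to\infty}\frac{n_k}{k^{-4}4^k}>0.
\]
\end{theorem}

\begin{proof}
Choose the indices $n_j$ at random from consecutive blocks of lengths $N_j=j^34^j$. Then $n_k\le2k^34^k$. By \eqref{bessel}, the mean of the sum \eqref{mu} is at most $\sum_j2^{j-1}N_j^{-1/2}<\infty$. This proves the first part.

For the second part, let $x_1,x_2,\dots$ be the binary digits of $x\in[0,1)$, and consider the bent functions \cite{Rot}
\[
g_s(x)=(-1)^{x_1x_2+x_3x_4+\dots+x_{4s-1}x_{4s}},\qquad s\ge1.
\]
The four Walsh coefficients of $(-1)^{x_1x_2}$ have modulus $1/2$. Hence $|\int_0^1g_s\chi_m|$ equals $4^{-s}$ for $m<16^s$, and vanishes for all other $m$.

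Put $l_s=2\lfloor\log_2s\rfloor+1$. This sequence is nondecreasing, and $\sum_{s\ge1}2^{-l_s}=1$. So $[0,1)$ splits into consecutive dyadic intervals $E_s$ of lengths $2^{-l_s}$. Define $f$ on $E_s$ as the copy of $g_s$ rescaled to this interval. The restriction of $\chi_m$ to $E_s$ is a rescaled copy of $\pm\chi_{\lfloor m2^{-l_s}\rfloor}$. Therefore, with $\alpha_s=2^{-l_s}4^{-s}$,
\[
\left|\int_{E_s}f\chi_m\right|=
\begin{cases}
\alpha_s,&m<2^{l_s}16^s,\\
0,&m\ge2^{l_s}16^s.
\end{cases}
\]
Since $\alpha_{s+1}\le\alpha_s/4$, the first nonzero term dominates the sum of these integrals, and
\begin{equation}\label{flat}
\left|\int_0^1f\chi_m\right|\ge\frac23\alpha_s\ge\frac{4^{-s}}{3s^2},\qquad m<16^s.
\end{equation}

As $f=\pm1$, the system $\{f\chi_n\}$ is complete and orthonormal. Let $\{f\chi_{n_k}\}$ be a subsequence for which the sum $\mu$ in \eqref{mu} is finite. For $k\ge2$ define $s$ by $16^{s-1}\le n_k<16^s$. A product of an odd number of the first $k$ members has the form $f\chi_m$ with $m<16^s$. There are $2^{k-1}$ such products, so \eqref{flat} gives
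\[
\mu\ge\frac{2^{k-1}4^{-s}}{3s^2}.
\]
If $s\le k$, this yields $n_k\ge16^{s-1}\ge4^k/(576\mu^2k^4)$. If $s>k$, then $n_k\ge16^k$. The theorem follows.
\end{proof}

\end{document}
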